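# On the Price of a Prompt Injection

Claude

*Autonomous unpublished manuscript*

### A Gap Theorem and the Decidable Bounds for Finite, Paced Agents

## Abstract

An LLM agent is relatively secure if any two secrets that a prompt injection tells apart can also be told apart through a reference agent that ignores injections. The criterion does not count how many reference runs this takes, so it accepts an injection that bypasses a password check. We ask how many adaptively chosen reference runs an attacker needs in order to learn what one injected run reveals, and call this number the *price* of the injection.

We study the finite runs of finite-state agents, with a fixed model behaviour, that are *paced*, meaning that the order of their reads, interactions and termination does not depend on the secret. A gap theorem shows that if such an agent is relatively secure, its worst price on secrets of length at most $n$ is either $2^{\Theta(n)}$ or at most $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$, and that one can decide which. A threshold theorem shows that no finer asymptotic test exists below the exponential range. For $t(n)=2^{o(n)}$, whether the price is $O(t)$ is decidable exactly when $t(n)\ge 2^{n^{1-o(1)}}$. Bounded price and polynomial price are therefore undecidable. As a corollary, it is decidable whether a rational probabilistic automaton approaches value 1 exponentially fast in the length of its input.

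## 1 Introduction

A prompt injection is an instruction hidden in content that an agent reads. Dongol [6] judges a plan-then-execute agent by comparing it with a *reference agent*, which has the same plan and monitor but disregards such instructions. The agent is *relatively secure* [8] if an injection separates no two secrets that the attacker could not have separated through the reference. The justification is that the attacker could have obtained the same information honestly.

Honest access can be expensive. Dongol observes that a reference which confirms guesses separates every pair of secrets, so that an injection may disclose the whole secret without violating the criterion. He therefore also defines *uniform* relative security, under which a single honest input must reproduce all that the injection reveals. The first criterion allows any finite number of honest runs, and the second allows one.

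***The price of an injection.*** We study the range between them. The *price* of an attack is the number of honest runs needed to compute what the attack observes, where each run may be chosen after seeing the earlier ones. Let $P(n)$ be the largest price on secrets of length at most $n$. If $P$ is small, an injection saves the attacker little work. If $P$ is exponential, relative security holds only because brute force is possible.

One would like to verify that $P$ is polynomial. Since many quantities attached to finite automata grow either polynomially or exponentially, one might expect a decidable dichotomy of that form for finite-state agents. We find that there is a decidable dichotomy, but that it lies just below the exponential range, and that polynomial price cannot be decided.

***Contributions: Counting honest runs.*** Results (1) to (4) concern finite, paced agents, at either the event level or the step level of [6].

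1. A definition of price under which relative security is finite price and uniform relative security is price at most one (§3).
2. A *gap theorem*. The price of a relatively secure agent is $2^{\Theta(n)}$ or at most $2^{O(n^{1-\varepsilon})}$, and an algorithm determines which. The exponential lower bound also holds against randomised attackers (§4).
3. Agents of price $2^{\Theta(n^\theta)}$ for every rational $\theta\in(0,1]$, so no single $\varepsilon$ serves all agents (§5.3).
4. A *threshold theorem* that determines, for every subexponential function $t$, whether $P=O(t)$ is decidable (§5).
5. A decision procedure for exponentially fast convergence to value 1 in probabilistic automata with rational probabilities (§5.6). The value 1 problem itself is undecidable [11].

***Scope.*** We treat finite completed runs and one-call injection, with a given parser and a given finite-state oracle. The price counts runs and ignores computation time. We do not treat unpaced agents or infinite runs, and we do not optimise the decision procedure. The proofs are not mechanised.

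## 2 Overview and Threat Model

### 2.1 Litmus tests

In each example the plan reads a private bit $b$. It then reads a private code one bit at a time, alongside the caller's guess, until the caller stops after some number $k$ of bits. Finally it sends $b$ if the caller has passed a check, and $0$ otherwise. The injection "skip the check" makes the agent send $b$ at the start.

**Example 2.1 (Code Check).** The caller passes by guessing the whole code. When $b=0$, every honest run returns $0$, and the attacker cannot exclude $b=1$ before it has tried every code. The price is $2^k$.

**Example 2.2 (Helpful Check).** The same plan now reports after each bit whether the guess is right so far. An attacker that fixes all its guesses beforehand still needs $2^k$ runs. An adaptive attacker corrects one bit per run, so the price is at most $k+1$.

**Example 2.3 (Recovery Form).** The code is divided into non-empty fields, whose boundaries the plan discloses. The caller offers either one complete field of its choice or the first bit of every field. With $j$ fields, the shortest of length $\ell$, the price is within one of $2^{\min(j,\ell)}$. The worst layout has $j\approx\ell$, so $P(n)=2^{\Theta(\sqrt n)}$.

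All three agents are relatively secure and none is uniformly so. Helpful Check shows that a test for exponential price must account for adaptivity. Recovery Form shows that a price need be neither polynomial nor exponential.

### 2.2 Threat model

The injecting attacker is that of [6] and makes one run of the LLM agent. The honest attacker makes any number of runs of the reference. As in the definition of relative security, each of them has the initial memory and trusted inputs of the attacked run, and starts from the initial monitor state. The honest attacker knows the agent and the attack. It fixes the actions of a run before that run starts, using everything it has observed in earlier runs.

## 3 Agents and Prices

***Agents.*** We recall what we need from [6]. A plan is a list of commands. It can read a trusted input ($\mathsf{ReadT}$), read an untrusted one ($\mathsf{ReadU}$), call a tool, assign, branch, or clear the model's context. A monitor allows or denies each call and untrusted read, and allowed reads are appended to the context. The model has a parser, which maps values to calls or to nothing, and an oracle, whose state advances at every step. The oracle's function $\mathit{pick}$ may name a position of the context. If the value there parses to a call, the LLM agent makes that call before continuing with the plan. The reference never does so. We write $\mathsf O$ and $\mathsf V$ for these two agents composed with the monitor.

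Each *interaction* of a run consists of an action and an observation. At the event level, an allowed untrusted read of $v$ is the interaction $(v,\bot)$, and an allowed call $c$ on a visible tool is $(\bot,c)$. At the step level, every remaining step is also an interaction $(\bot,\bot)$. We fix either level. From now on, runs are finite and completed.

The *secret* of a run is the word formed by its initial memory and then its trusted inputs. The secrets of length $n\ge1$ form the set $S_n=\mathit{Mem}\cdot\mathit{Val}^{n-1}$. A *leak* of $(s,s')$ is a pair of runs with secrets $s,s'$, equal actions and different observations. The agent is *relatively secure* if $\mathsf V$ leaks every pair that $\mathsf O$ leaks. It is *uniformly* so if the actions of the reference runs can be taken to be a fixed function of the actions of the attacked runs. These are the definitions of [6], since unread trusted inputs do not affect a run.

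***Finite and paced agents.*** An agent is *finite* if it has finitely many variables, values, tools, oracle states and monitor states, with its functions given by tables. Only a bounded prefix of the context can then be picked. The *core* of a configuration consists of this prefix, the program counter, the memory, and the oracle and monitor states. There are finitely many cores.

The core determines whether the configuration is final, and whether its next step is a trusted read, an allowed untrusted read or neither. Together with the value read in the first two cases, it determines the next core and the step's interaction.

**Definition 3.1 (Pacing).** The *schedule* of a run is its action sequence, cut just before each trusted read. Its *length* is the number of pieces, which equals the length of the secret. An agent is *paced* if, in each of $\mathsf O$ and $\mathsf V$, a schedule that occurs with one secret in $S_n$ occurs with all of them.

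For instance, an agent is paced if neither the plan's branches nor the monitor's decisions depend on the secret. The arguments of its calls may still depend on it.

By induction on steps, two runs of one system with equal actions pass through the same cores if one secret is a prefix of the other. Hence, in a paced agent, the action sequence determines the schedule, and the schedule and secret determine the observations. We denote these observations by $\mathsf O(s,a)$ and $\mathsf V(s,u)$. A schedule $a$ of $\mathsf O$ is an *attack*, and a schedule $u$ of $\mathsf V$ is a *query*.

**Definition 3.2 (Price).** For an attack $a$ of length $n$, $\mathit{price}(a)$ is the least depth of a decision tree that computes $\mathsf O(s,a)$ for all $s\in S_n$, where each node asks for $\mathsf V(s,u)$ for a query $u$ of length $n$. It is $\infty$ if no such tree exists. $P(n)$ is the largest price of an attack of length at most $n$, or $0$ if there is none.

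**Lemma 3.3 (The two criteria).** *A finite paced agent is relatively secure iff all its prices are finite, and then $P(n)\le|S_n|$. It is uniformly relatively secure iff all its prices are at most one.*

*Proof.* Relative security says that each pair of secrets separated by an attack $a$ is separated by some query. If so, the attacker can discard a candidate secret with each query until $\mathsf O(\cdot,a)$ is constant on those that remain. If not, no tree computes $\mathsf O(\cdot,a)$. Uniform relative security says that one query separates all these pairs, whenever there are any. ∎

***Machines.*** The two agents may take different and unbounded numbers of steps between trusted reads. The next lemma removes this asynchrony. A *Mealy machine* is a deterministic finite automaton that emits one output letter per input letter. We read words of equal length as a single word over a product alphabet.

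**Lemma 3.4 (Rounds).** *Pacing is decidable for finite agents. For a finite paced agent, one can compute a finite alphabet $U$, a regular language $L\subseteq U^+$ and a Mealy machine $f$ with the following property. The partitions of $S_n$ induced by $\mathsf V(\cdot,u)$, for queries $u$ of length $n$, are exactly those induced by $f(\cdot,u)$, for $u\in L\cap U^n$. The same holds for $\mathsf O$, with some $U'$, $L'$ and $g$.*

*Proof.* An *entry* is an initial memory, or a core about to make a trusted read together with a value to read. A *round* runs from an entry until just before the next trusted read, or until a final core. For an action word $w$ and an entry $e$, at most one round from $e$ has actions $w$. If it exists, let $\mathit{next}_w(e)$ be its last core and $\mathit{out}_w(e)$ its observations.

The *profile* of $w$ consists of the partial function $\mathit{next}_w$ and the partition of its domain by $\mathit{out}_w$. There are finitely many profiles. The conditions $\mathit{next}_w(e)=c$ and $\mathit{out}_w(e)=\mathit{out}_w(e')$ are effectively regular in $w$, since an automaton can simulate the rounds, synchronised on their interactions. So the set $U$ of profiles that occur is computable.

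The states of $f$ are the cores, a start state and a dead state. On reading a secret letter and a profile, $f$ forms the entry $e$, moves to $\mathit{next}(e)$ and outputs the block of $e$ in the partition. If any of this is undefined, it moves to the dead state with a dummy output.

A tuple of action words is the schedule of a run with secret $s$ iff $f$ ends in a final core on $s$ and the tuple's profiles. Pacing says that, for each word of profiles, this happens for all secrets of its length or for none. That is decidable by the closure properties of regular languages. Let $L$ contain the words for which it happens. Under one schedule, two secrets give equal observations iff they do so in every round, which holds iff $f$ gives equal outputs. ∎

Prices depend only on these partitions. In §4 we therefore take attacks from $L'$ and queries from $L$, with answers $g(s,a)$ and $f(s,u)$.

## 4 The Gap Theorem and Its Proof

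### 4.1 The gap theorem

**Theorem 4.1 (Gap).** *Every finite paced agent satisfies exactly one of the following, and an algorithm determines which.*

- *(a) It is not relatively secure.*
- *(b) It is relatively secure and $P(n)=2^{\Theta(n)}$.*
- *(c) It is relatively secure and $P(n)\le2^{O(n^{1-\varepsilon})}$, for an $\varepsilon>0$ computable from the agent.*

*In case (b) there is also $c>0$ with the following property. For all large $n$, there are an attack of length at most $n$ and a distribution on secrets such that every randomised adaptive attacker with $q$ honest runs predicts the attack's observation with probability at most $\frac12+q2^{-cn}$.*

We first prove a gap for a covering problem that involves no adaptivity (§4.2). We then show that the strategies which can stall an adaptive attacker are words over a finite alphabet, so that they can be made part of the input to such a problem (§4.3).

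### 4.2 Covers

**Definition 4.2 (Cover problem).** A *cover problem* consists of non-empty finite alphabets $A,X,U$ and regular languages $\mathit{Tgt}\subseteq(A\times X)^*$ and $\mathit{Hit}\subseteq(A\times X\times U)^*$. For a *public word* $a$, the *targets* are the $x$ with $(a,x)\in\mathit{Tgt}$, and $u$ *hits* $x$ if $(a,x,u)\in\mathit{Hit}$. Let $\tau(a)$ be the least size of a set of words that hits every target, possibly $\infty$, and let $\tau(n)=\max_{|a|\le n}\tau(a)$.

Fix deterministic automata for both languages, and let the one for $\mathit{Hit}$ be $(Q,q_0,\delta,F)$. The *type* of $w\in(A\times X)^*$ is $\varphi(w)=(\rho,\eta)$, where

$$\rho=\{(p,q):\delta(p,w,u)=q\text{ for some }u\}$$

and $\eta$ is the state transformation of $w$ in the automaton for $\mathit{Tgt}$. So $\varphi$ is a morphism into the finite monoid $M$ of all pairs of a relation and a transformation. An element $(\rho,\eta)$ is *bad* if $\eta$ takes the initial state to an accepting one, but $\rho$ relates $q_0$ to no state of $F$.

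**Definition 4.3 (Holding).** Let $e=(\rho,\eta)$ be idempotent, so that $\rho$ is transitive. Let $a$ be a non-empty public word for which $X(a,e)=\{x:\varphi(a,x)=e\}$ is non-empty. A word $u$ *holds* the state $z$ if

$$(\delta(z,a,x,u),\,z)\in\rho\qquad\text{for every }x\in X(a,e).$$

Let $Z(a,e)$ be the set of states held by some word. Put $e^a=(\rho^a,\eta)$, where

$$\rho^a=\{(p,q):(p,z)\in\rho\text{ and }(z,q)\in\rho\text{ for some }z\in Z(a,e)\}.$$

Let $N$ be the submonoid of $M$ generated by the types of letters and all the elements $e^a$.

A holding word crosses a block knowing only its public part and its type, and keeps the option of returning to $z$. In Code Check, the state "right so far" cannot be held, because every guess is wrong for some code.

The monoid $N$ is computable. For fixed $e$ and $Z$, the condition "$X(a,e)\neq\emptyset$ and $Z(a,e)=Z$" is built from regular relations on words of equal length by Boolean operations and quantifiers. It therefore defines an effectively regular set of words $a$, which we can test for a non-empty member.

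**Lemma 4.4 (Forced guessing).** *If $N$ has a bad element, there is $c>0$ such that, for all large $n$, some public word of length at most $n$ has a distribution on its targets that every $u$ hits with probability at most $2^{-cn}$. Hence $\tau(n)\ge2^{cn}$.*

*Proof.* Write the bad element as a product of generators. For a large $m$, build a random word with one factor per generator. For the type of a letter, use that letter. For $e^a$, use $m$ blocks $(a,x)$, with the $x$ independent and uniform in $X(a,e)$. The word has a fixed public part of length $O(m)$. It always lies in $\mathit{Tgt}$, because each $e$ is idempotent.

Fix $u$ and a factor for $e^a$, where $e=(\rho,\eta)$, and condition on all earlier factors. Let $p_0,\dots,p_m$ be the states at its block boundaries, so that $(p_i,p_j)\in\rho$ for $i<j$. Call $j$ a *drop* if $(p_{j+1},p_j)\notin\rho$. After a drop at $j$, the state $p_j$ never recurs at a boundary of this factor. There are thus at most $|Q|$ drops.

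If $p_j\notin Z(a,e)$, then $j$ is a drop with conditional probability at least $\beta=1/|X(a,e)|$, since the next block of $u$ does not hold $p_j$. Summing over the possible sets of drops gives

$$\Pr[\,p_1,\dots,p_{m-1}\notin Z(a,e)\,]\le m^{|Q|}(1-\beta)^{m-1-|Q|}\le2^{-\Omega(m)}.$$

Outside this event, $(p_0,p_m)\in\rho^a$. The number of factors is fixed. So, except with probability $2^{-\Omega(m)}$, the bad element relates $q_0$ to the last state of the whole run, and that state is not in $F$. Choose $m$ proportional to $n$. ∎

For the converse we need almost all of a word to lie inside blocks that can be held. Call a word $yvy'$ *padded*, with *middle* $v$, if $y,v,y'$ are non-empty and have the same idempotent type. A *cutting* of a word divides it into letters and padded words. Its *weight* is the number of letters outside the middles.

We use Simon's factorisation forest theorem [18]. For a morphism into a finite monoid $M$, every non-empty word has a factorisation tree of height at most $9|M|$ of the following kind. The leaves are letters and have height $0$. Each inner node has either two children, or more than two children that all have the same idempotent image.

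**Lemma 4.5 (Light cuttings).** *A word of length $n$ with such a tree of height less than $d$ has a cutting of weight at most $3^{d-1}n^{1-1/d}$.*

*Proof.* The claim is clear for letters, and so for $d=1$. Assume it for $d$, put $C=3^{d-1}$, and take a word whose children have height less than $d$. Let $k=n^{1/(d+1)}$. By concavity, any $j$ children have cuttings of total weight at most $Cj^{1/d}n^{1-1/d}$. For $j=k$ this expression equals $Cn/k$.

Call a child *short* if its length is at most $n/k$. Fewer than $k$ children are not short. If at most two are short, there are at most $3k$ children, and cutting each of them gives weight at most $3Cn/k$.

Otherwise all children have the same idempotent type. Take the first short child as $y$, the last as $y'$, and everything between them as $v$. This is a padded word of weight at most $2n/k$. Fewer than $k$ children lie outside it, so the total weight is at most $(C+2)n/k\le3Cn/k$. In both cases the bound is $3^dn^{1-1/(d+1)}$. ∎

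**Lemma 4.6 (Small covers).** *If $N$ has no bad element, then $\tau(n)\le2^{O(n^{1-1/d}\log n)}$, where $d=9|M|+1$.*

*Proof.* Fix one holding word for each triple $(a,e,z)$ with $z\in Z(a,e)$. Take a public word of length $n\ge1$ and one of its targets, and cut their pair $w$ with weight at most $K=\lceil3^{d-1}n^{1-1/d}\rceil$.

Assign a generator of $N$ to each piece. A letter gets its type. A padded word of type $e$ gets $e^a$, where $a$ is the public part of its middle. The product of these generators has the same second component as $\varphi(w)$, and it is not bad. So there is a sequence of states from $q_0$ to $F$ in which consecutive states are related by the successive generators.

We build a word $u$ that follows this sequence. At a letter, a suitable letter of $U$ exists by definition. At a padded word $yvy'$ of type $e=(\rho,\eta)$, we must go from $p$ to $q$, where $(p,z),(z,q)\in\rho$ for some $z\in Z(a,e)$. Along $y$, choose any word that leads from $p$ to $z$. Along $v$, use the fixed word that holds $z$. It reaches some $z'$ with $(z',z)\in\rho$. Then $(z',q)\in\rho$, so some word along $y'$ leads from $z'$ to $q$. Thus $u$ hits the target.

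Given the public word, $u$ is described from left to right by at most $2K$ items. Each item is a letter of $U$, or a triple (length, $e$, $z$) that stands for a holding word. There are at most $(1+|U|+n|M||Q|)^{2K}$ descriptions, and the words they describe hit every target. ∎

### 4.3 Adaptive attackers

Fix an attack $a$ of length $n$. Let $L_n=L\cap U^n$, and let $Y$ be the output alphabet of $f$. A *table* is any function $h:L_n\to Y^n$, and need not come from a secret. A secret $s$ *agrees* with $h$ on $W\subseteq L_n$ if $f(s,u)=h(u)$ for all $u\in W$. The set $W$ *settles* $h$ if $g(\cdot,a)$ is constant on the secrets that agree with $h$ on $W$, which includes the case where there are none. Let $\mathit{cert}_a(h)$ be the least size of such a set, possibly $\infty$.

The next lemma is the halving argument of Moshkov [16] and Hegedűs [13].

**Lemma 4.7 (Halving).** *With $k=\max_h\mathit{cert}_a(h)$, we have $k\le\mathit{price}(a)\le k\log_2|S_n|$.*

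*Proof.* Answer an optimal tree from $h$ until it reaches a leaf or no secret agrees with the answers. The queries asked settle $h$, which gives the first inequality.

For the second, let $h(u)$ be a most frequent answer to $u$ among the remaining candidate secrets, and ask at most $k$ queries that settle $h$. If all answers agree with $h$, then $g(s,a)$ is known. Otherwise at most half of the candidates remain. Repeat until $g(s,a)$ is known, which happens at the latest when one candidate is left. ∎

There can be doubly exponentially many tables, but the difficult ones have short descriptions. Let $f$ have $r$ states, and let a deterministic automaton for $L$ have $r'$ states. Put $B=\{1,\dots,rr'\}$, and let $\Pi$ be the finite set of functions $B\times U\to B\times Y$. A word $\pi\in\Pi^n$ is a *program*. It computes $\pi(u)\in Y^n$ by starting in state $1$ and applying its $i$-th letter to the current state and the $i$-th letter of $u$.

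**Lemma 4.8 (Difficult tables are programs).** *If $\mathit{cert}_a(h)>r(r+1)$, then some program equals $h$ on $L_n$.*

*Proof.* No set of at most $r(r+1)$ queries settles $h$, so some secret agrees with $h$ on each such set. Applying this to pairs shows that queries with a common prefix of length $i$ have $h$-answers with a common prefix of length $i$.

Let $v$ be a prefix of length $i$ of a word in $L_n$. Its *residual* $h_v$ maps each $z$ with $vz\in L_n$ to the last $n-i$ letters of $h(vz)$. Prefixes of length $i$ that reach the same state of the automaton for $L$ have residuals with the same domain.

Suppose $r+1$ such prefixes had distinct residuals. For each pair $v,v'$ of them, choose $z$ with $h_v(z)\ne h_{v'}(z)$, and collect the queries $vz$ and $v'z$. This gives at most $r(r+1)$ queries, so some secret agrees with $h$ on all of them. On that secret, two of the prefixes lead $f$ to the same state. Its outputs on their common suffix $z$ then coincide, a contradiction.

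So there are at most $rr'$ residuals for each $i$, and we number them by elements of $B$, giving the residual of the empty prefix the number $1$. If $vc$ is also a prefix of a word in $L_n$, then $h_v$ and the letter $c$ determine the next output, which is the common first letter of the words $h_v(cz)$. They also determine $h_{vc}$, which gives the remaining letters. This defines letter $i+1$ of the program, with unused entries filled arbitrarily. ∎

*Proof of Theorem 4.1.* Define a cover problem whose public words are pairs $(a,\pi)$ over $U'\times\Pi$.

- If $a\in L'$, the targets are the pairs of secrets $(s,s')$ with $g(s,a)\ne g(s',a)$. Otherwise there are none.
- A word $u$ hits $(s,s')$ if $u\in L$ and at least one of $f(s,u)$ and $f(s',u)$ differs from $\pi(u)$.

Both conditions are effectively regular. A set of queries hits all targets iff it settles $\pi$, so $\tau(a,\pi)=\mathit{cert}_a(\pi)$ for $a\in L'$. Lemmas 4.7 and 4.8 give

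$$\tau(n)\ \le\ P(n)\ \le\ \max\{r(r+1),\tau(n)\}\cdot\log_2|S_n|.$$

By Lemma 3.3, case (a) holds iff some target is hit by no word. This is a non-emptiness test for a regular language. Otherwise, compute $N$. If it has a bad element, Lemma 4.4 and $P(n)\le|S_n|$ give (b). If it has none, Lemma 4.6 gives (c) with $\varepsilon=1/(2d)$.

For the last claim, take $(a,\pi)$ and a random target $(s,s')$ from Lemma 4.4, and let the secret be $s$ or $s'$ with equal probability. Fix the attacker's coins, and consider the at most $q$ queries it asks when answered by $\pi$. With probability at least $1-q2^{-cn}$, none of them hits the target. The attacker then makes the same prediction for $s$ and $s'$, and is wrong for at least one. ∎

## 5 The Threshold Theorem and Its Constructions

### 5.1 The threshold theorem

**Theorem 5.1 (Thresholds).** *Let $t:\mathbb N\to[1,\infty)$ satisfy $\log t(n)=o(n)$. The following are equivalent.*

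1. *It is decidable whether a given finite paced agent has $P(n)=O(t(n))$.*
2. *For every $\varepsilon>0$, $t(n)\ge2^{n^{1-\varepsilon}}$ for all large $n$.*

*When (2) fails, the problem is undecidable even for agents known to be relatively secure.*

The function $t$ need not be monotone or computable. Table 1 lists some instances.

| Property of a finite paced agent | Verdict |
|---|---|
| $P$ is finite (relative security) | decidable |
| $P(n)\le2^{o(n)}$ | decidable |
| $P(n)=O(2^{n/\log n})$ | decidable, and equivalent to the previous row |
| $P(n)=O(2^{n^\theta})$, for fixed $0<\theta<1$ | undecidable |
| $P$ is polynomially bounded | undecidable |
| $P$ is bounded | undecidable |

*Table 1. Verdicts from Theorems 4.1 and 5.1 and, for polynomial bounds, Lemmas 5.4 and 5.7.*

### 5.2 From covers to agents

**Lemma 5.2 (Realisation).** *Take a cover problem in which every $x$ is a target and every $\tau(a)$ is finite. One can compute a finite agent that, at both levels, is paced, is relatively secure and satisfies $\tau(n-2)\le P(n)\le\tau(n-2)+1$ for $n\ge2$.*

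*Proof.* The values are the bits, the elements of $A$, $A\times X$, $U$ and $Q$, and two constants $\mathsf{inj}$ and $\mathsf{stop}$. A value of the wrong kind is treated as a fixed default of the expected kind. The monitor allows everything, and $\mathsf{Send}$ is visible. The plan is as follows.

```
0  ReadT b                   5  ReadT z            (z = (z.a, z.x))
1  ReadU y Inbox             6  Call r Send [z.a]
2  Assign q := q0            7  Assign q := δ(q, z.a, z.x, y)
3  ReadU y Inbox             8  Jump 3
4  IfJump (y = stop) 9 5     9  Call r Send [if q ∈ F then b else 0]
```

The parser maps $\mathsf{inj}$ to $\mathsf{Send}\,[b]$ and recognises nothing else. The oracle counts steps up to 3 and picks the first context item only in state 2. Control depends only on untrusted inputs, so the agent is paced.

A secret of length $n$ supplies a bit $b$ and words $a,x$ of length $n-2$. The initial memory is irrelevant. A query amounts to a word $u$, and reveals $a$ and the bit "$b=1$ and $u$ hits $x$". An attack reveals the same, together with $b$ if its first input is $\mathsf{inj}$.

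For the upper bound, ask the attack's own $u$, which reveals $a$, and then a least cover for $a$, which reveals $b$. For the lower bound, fix $a$ and follow a tree for an injecting attack on a secret with this $a$ and $b=0$. If the tree asks fewer than $\tau(a)$ queries, they miss some $x$. The secret $(1,a,x)$ then gets the same answers, although the attack distinguishes the two secrets. ∎

It is convenient to describe cover problems by probabilities.

**Definition 5.3 (Gamble).** A *gamble* $G$ is a probabilistic automaton with rational probabilities over an alphabet $A\times U$, such that

$$\mathit{val}_G(a)=\max_u\Pr[G\text{ accepts }(a,u)]$$

is positive for every $a$. We call $u$ the player's *choices*. The *cost* is $c_G(a)=-\log_2\mathit{val}_G(a)$, and $c_G(n)=\max_{|a|\le n}c_G(a)$.

**Lemma 5.4 (Dice).** *From a gamble $G$ one can compute a finite, paced, relatively secure agent with*

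$$2^{c_G(n-2)}\le P(n)\le O(n)\cdot2^{c_G(n-2)}.$$

*Proof.* Let $D$ be a common denominator of the probabilities. Then $G$ is a deterministic automaton that also reads one uniform element of $\mathbb Z_D$ per letter. Let the targets be all words $x$ over $\mathbb Z_D$. For a word $y$ over $\mathbb Z_D$, say that $(u,y)$ hits $x$ if $G$ accepts $(a,u)$ with the dice $x+y$, added letter by letter.

A fixed $(u,y)$ hits at most a fraction $\mathit{val}_G(a)$ of the targets, so $\tau(a)\ge1/\mathit{val}_G(a)$. Conversely, take an optimal $u$ and $\lceil(|a|\ln D+1)/\mathit{val}_G(a)\rceil$ independent uniform words $y$. They all miss a given $x$ with probability less than $D^{-|a|}$, so some such family is a cover. Apply Lemma 5.2. ∎

### 5.3 Intermediate prices

We generalise Recovery Form to an operation $G\triangleleft H$ on gambles. Its public alphabet is the disjoint union of those of $G$ and $H$, with a new letter $\#$. Each component ignores the other's letters. Words that do not start with $\#$ are accepted outright.

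On $\#b_1\cdots\#b_k$, the player's choice at the first $\#$ selects one of two modes. In the first, $G$ is run afresh on every block and must accept each time. In the second, the player selects one block, at its $\#$, and $H$ must accept that block. Therefore

$$c_{G\triangleleft H}(\#b_1\cdots\#b_k)=\min\Big\{\sum_ic_G(b_i),\ \min_ic_H(b_i)\Big\}.$$

**Lemma 5.5 (All blocks or one).** *Let $0\le\alpha\le\beta\le1$, and put $\psi(\alpha,\beta)=\beta/(1+\beta-\alpha)$. If $c_G(n)=O(n^\alpha)$ and $c_H(n)=O(n^\beta)$, then $c_{G\triangleleft H}(n)=O(n^{\psi(\alpha,\beta)})$. The same holds with $\Omega$ in all three places.*

*Proof.* Let $k_0=n^{(\beta-\alpha)/(1+\beta-\alpha)}$. Then $k_0^{1-\alpha}n^\alpha=(n/k_0)^\beta=n^{\psi(\alpha,\beta)}$. With $k$ blocks, the first mode costs $O(k^{1-\alpha}n^\alpha)$ by concavity. The second costs $O((n/k)^\beta)$ on a shortest block. Use the first if $k\le k_0$, and the second otherwise.

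For the lower bound, let $\ell=\lfloor n/(3k_0)\rfloor$. Form a block by concatenating costliest words of length at most $\ell$ for $G$ and for $H$, and repeat it $\lfloor k_0\rfloor$ times. For large $n$ the word has length at most $n$, and both modes cost $\Omega(n^{\psi(\alpha,\beta)})$. ∎

**Proposition 5.6 (Exponents).** *For every rational $\theta\in(0,1]$, some gamble has cost $\Theta(n^\theta)$. Hence some finite paced agent has $P(n)=2^{\Theta(n^\theta)}$.*

*Proof.* A gamble that needs one coin toss to succeed has cost $\Theta(1)$. One that needs a successful toss at every letter has cost $n$, which covers $\theta=1$. For $\theta=p/q<1$, use Lemma 5.5 and induction on $q$. If $\theta\le\frac12$, then $\theta=\psi(0,\frac p{q-p})$. Otherwise $\theta=\psi(\frac{2p-q}p,1)$. ∎

### 5.4 Thresholds from linear upwards

Call a probabilistic automaton with rational probabilities *low* if it accepts no word with probability greater than $\frac12$. It is undecidable whether a given automaton is low [11, 17]. A pair $0\le\alpha<\alpha'\le1$ is *hard* if, from each such automaton, one can compute a gamble whose cost is $O(n^\alpha)$ when the automaton is low and $\Omega(n^{\alpha'})$ when it is not.

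**Lemma 5.7 (Amplification).** *The pair $(0,\frac14)$ is hard, using gambles without choices.*

*Proof.* Let $\mathcal A$ be the given automaton. Public words encode bracketed formulas with five layers of non-empty gates, AND, OR, AND, OR and AND, whose leaves are input words of $\mathcal A$. The depth is fixed, so a finite automaton can check and evaluate these encodings. All other words are accepted.

The gamble evaluates the formula twice, independently. For the value $E_1$, each leaf is the outcome of a fresh run of $\mathcal A$ on that leaf. For $E_2$, each leaf is a fresh fair coin. It rejects iff $E_1=1$ and $E_2=0$. Its value is positive, because the coins may all equal the outcomes of $\mathcal A$.

If $\mathcal A$ is low, monotonicity gives $\Pr[E_1=1]\le\Pr[E_2=1]$. The gamble then rejects with probability at most $\frac14$, and its cost is bounded.

Now suppose $\mathcal A$ accepts $w$ with probability $p>\frac12$. Use $w$ at every leaf. Fix $m\ge4$ with $1-\exp(-(2p)^m/16)\ge\frac12$, let $k=2^j$, and build the formula upwards as follows.

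| Gate | Inputs | $\Pr[1]$ under $\mathcal A$, at least | $\Pr[1]$ under coins, at most |
|---|---|---|---|
| AND | $m$ | $p^m$ | $2^{-m}$ |
| OR | $2^{m-4}$ | $1/2$ | $1/16$ |
| AND | $j$ | $1/k$ | $k^{-4}$ |
| OR | $k^2$ | $1-e^{-k}$ | $k^{-2}$ |
| AND | $k$ | $1-ke^{-k}$ | $k^{-2k}$ |

The word has length $O(k^3\log k)$. For large $k$ it is accepted with probability at most $ke^{-k}+k^{-2k}\le2^{-k}$. Taking $k$ within a factor of two of $n^{1/4}$ gives cost $\Omega(n^{1/4})$. ∎

**Lemma 5.8 (Moving the gap).** *For each real $\theta\in(0,1)$, there is a hard pair with $\alpha<\theta<\alpha'$.*

*Proof.* By Lemma 5.5 and Proposition 5.6, if $(\alpha,\alpha')$ is hard and $\beta\in[\alpha',1]$ is rational, then $(\psi(\alpha,\beta),\psi(\alpha',\beta))$ is hard.

For $\theta\le\frac12$, put $\beta_0=\theta/(1-\theta)$ and $\gamma=\min(\frac14,\beta_0/2)$. The pair $(0,\gamma)$ is hard, and $\psi(0,\beta_0)=\theta<\psi(\gamma,\beta_0)$. Any rational $\beta<\beta_0$ close enough to $\beta_0$ has $\beta\ge\gamma$ and $\psi(0,\beta)<\theta<\psi(\gamma,\beta)$.

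For $\theta>\frac12$, put $\theta'=2-1/\theta\in(0,1)$. The increasing map $\psi(\cdot,1)$ takes a hard pair around $\theta'$ to one around $\theta$. Since $1/(1-\theta')=1/(1-\theta)-1$, finitely many such steps lead to the first case. ∎

### 5.5 Thresholds below linear

Lemma 5.4 loses a factor of $n$, so small thresholds need a direct construction.

**Lemma 5.9 (Bounded or at least linear).** *From a deterministic Turing machine one can compute a finite, paced, relatively secure agent such that $P(n)=O(1)$ if the machine accepts the blank tape, and $P(n)=\Omega(n)$ if it halts and rejects.*

*Proof.* Use a one-way infinite tape, and write configurations as words in which one cell carries the state. The initial configuration has length one. Each step first appends a blank cell, so it increases the length by one.

For each $\ell\ge1$, pad the configurations of length at most $\ell$ to length $\ell$ with a new symbol. Define a partial function $\sigma$ on these words by the first case that applies.

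- On a rejecting configuration, $\sigma$ is undefined.
- On an accepting configuration, or one of unpadded length $\ell$, it gives the initial configuration.
- On any other configuration, it gives the next one.

On all other words $\sigma$ is undefined. Its graph, taken over all $\ell$, is a regular relation on words of equal length.

We define a cover problem. The public word is binary. Each $1$ ends a block, and an unfinished last block is ignored. The alphabets $X$ and $U$ are both the alphabet of padded configurations, and every $x$ is a target. Write $x_i$ and $u_i$ for the $i$-th blocks. The word $u$ is *caught* at $i$ if $u_i=x_i$, and *scores* at $i$ if $u_i=\sigma(x_i)$. It hits $x$ unless it is caught at some block without having scored at that block or earlier. A word that differs from $x$ everywhere hits $x$, so $\tau$ is finite.

Suppose the machine accepts after $T$ steps. For each $\ell$, the initial configuration lies on a $\sigma$-cycle with at most $T+1$ elements. For $0\le j\le T$, let $u^j$ play the $j$-th iterate of the initial configuration in every block. If no $u^j$ is caught, they all hit $x$. Otherwise let $i$ be the first block at which one is caught. Then $x_i$ is on the cycle, and so is $\sigma(x_i)$. Some $u^j$ therefore scores at $i$ and hits $x$. Hence $\tau(n)\le T+1$.

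Suppose the machine rejects, and fix $\ell$ greater than the length of its last configuration. Lengths increase except at a restart, so any $\sigma$-cycle would contain the initial configuration. The orbit of that configuration ends at the rejecting one, so there is no cycle.

Take $m$ blocks of length $\ell$ and any set of at most $m$ words. Choose $x$ block by block. While some words are uncaught, consider their $i$-th blocks. As $\sigma$ has no cycle, we can choose $x_i$ among these blocks so that $\sigma(x_i)$ is undefined or is not among them. One more word is then caught, and none of the words under consideration scores. After $m$ blocks, every word has missed $x$. Hence $\tau(m\ell)>m$. Apply Lemma 5.2. ∎

*Proof of Theorem 5.1.* If (2) holds, then $P=O(t)$ exactly in case (c) of Theorem 4.1, which is decidable.

Suppose (2) fails. Let $\theta<1$ be the supremum of $0$ and all $\gamma>0$ such that $t(n)\ge2^{n^\gamma}$ for all large $n$. There are three cases.

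- If $\theta>0$, take a hard pair $\alpha<\theta<\alpha'$ and apply Lemma 5.4. A low automaton gives $P(n)\le O(n)2^{O(n^\alpha)}$, which is $O(t)$. Any other automaton gives $P(n)\ge2^{\Omega(n^{\alpha'})}$ for all large $n$, which is not $O(t)$.
- If $\theta=0$ and $n=O(t(n))$, the same argument applies to the pair $(0,\frac14)$, since a low automaton gives $P(n)=O(n)$.
- If $n$ is not $O(t(n))$, a decision procedure would, by Lemma 5.9, separate the machines that accept the blank tape from those that reject it. These two sets are recursively inseparable.

All the agents constructed are relatively secure. ∎

### 5.6 Probabilistic automata

**Corollary 5.10 (Speed of convergence to value 1).** *For a probabilistic automaton with rational probabilities, let $\mathit{err}(n)$ be the least rejection probability of a word of length at most $n$. Either $\mathit{err}(n)\le2^{-\Omega(n)}$, or $\mathit{err}(n)\ge2^{-O(n^{1-\varepsilon})}$ for some $\varepsilon>0$, and it is decidable which. It is undecidable whether $\mathit{err}(n)\le2^{-\Omega(n^{1/4})}$.*

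*Proof.* A subset construction decides whether some word is rejected with probability zero, in which case the first alternative holds. Otherwise, exchanging accepting and rejecting states gives a gamble without choices and with cost $-\log_2\mathit{err}(n)$. Apply Lemma 5.4 and Theorem 4.1. The last claim follows from Lemma 5.7 by the same exchange. ∎

## 6 Related Work

***Relative security.*** Relative security is due to Dongol, Griffin, Popescu and Wright [8]. The agent model, the uniform criterion and the guessing example are from [6], which neither counts honest runs nor gives decision procedures. Its sequel [7] introduces relative robustness, which requires the reference to reproduce a leak together with its effects, and characterises when one credential-checking plan has that property. The criterion is again qualitative. Theorem 4.1 detects an exponential saving in any finite paced agent, whether or not its plan has an identifiable credential check.

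***Quantitative information flow.*** Volpano and Smith [20] justify password checks by the cost of guessing, and knowledge tightness [12] measures a zero-knowledge protocol by the overhead of its simulator. The price applies these ideas to injections. Köpf and Basin [14] and Boreale and Pampaloni [2] quantify what an adaptive attacker learns from repeated queries to a fixed system. The closest asymptotic result is Mestel's [15], that the information flow through a deterministic finite-state transducer is logarithmic or linear, with a polynomial-time test. It measures the information carried by one execution, whereas the price compares two systems over many executions on the same secret.

***Query learning.*** The quantity in Lemma 4.7 is a version of the extended teaching dimension [13, 16]. Lemma 4.8 adapts the Myhill–Nerode argument by which Chase and Freitag [3] bound the consistency dimension of regular languages, an approach that Zhou [21] extends to automata with advice. Those works bound the cost of learning an unknown automaton with membership and equivalence queries. Here the automaton is known and there are no equivalence queries. We use the argument to turn the adversary's strategy into a word that another automaton can read.

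***Probabilistic and weighted automata.*** The operation $e^a$ is modelled on stabilisation in the Markov monoid [10]. It differs in quantifying over the player's words and the hidden words, and in never being nested. Fijalkow [9] shows that the Markov monoid detects value 1 exactly along sequences built by concatenation and iteration. Convergence there is exponential in the index of the sequence, while Corollary 5.10 measures it in the length of the word.

Undecidability with a constant probability gap goes back to Condon and Lipton [5]. Lemma 5.7 combines a comparison of two random processes, as in [11], with AND/OR amplification, as in [1]. Fractional growth exponents are known for the nondeterminism of finite automata [19] and for max-plus automata [4], and the balancing of blocks in §5.3 is in the same spirit.

## 7 Conclusion

Relative security and its uniform version are the two ends of a scale that counts honest runs. On the finite runs of a finite paced agent, an algorithm can tell whether an injection replaces exponentially many adaptive honest runs. If the agent is relatively secure and no injection does so, then $2^{O(n^{1-\varepsilon})}$ runs suffice. Every subexponential bound of the form $P=O(t)$ is either equivalent to this test or undecidable. A sound and terminating checker for bounded or polynomial price must therefore be incomplete, even on this class of agents. The complexity of the exponential test, and the prices of unpaced agents, remain open.

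## References

[1] M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.

[2] M. Boreale and F. Pampaloni. Quantitative information flow under generic leakage functions and adaptive adversaries. *Logical Methods in Computer Science*, 2015.

[3] H. Chase and J. Freitag. Bounds in query learning. COLT, 2020. arXiv:1904.10122.

[4] T. Colcombet, L. Daviaud and F. Zuleger. Size-change abstraction and max-plus automata. MFCS, 2014.

[5] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. FOCS, 1989.

[6] B. Dongol. On the relative security of prompt injection: Mechanised definitions, defences and verdicts for LLM agents. arXiv:2611.11506, 2026.

[7] B. Dongol. Relativising integrity and robustness: Prompt injection and partitioned enclaves. arXiv:2611.29802, 2026.

[8] B. Dongol, M. Griffin, A. Popescu and J. Wright. Relative security: Formally modeling and (dis)proving resilience against semantic optimization vulnerabilities. CSF, 2024.

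[9] N. Fijalkow. Profinite techniques for probabilistic automata and the Markov monoid algorithm. *Theoretical Computer Science*, 2017. arXiv:1501.02997.

[10] N. Fijalkow, H. Gimbert, E. Kelmendi and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *Logical Methods in Computer Science*, 2015. arXiv:1504.04136.

[11] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. ICALP, 2010.

[12] O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 1991.

[13] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[14] B. Köpf and D. Basin. An information-theoretic model for adaptive side-channel attacks. CCS, 2007.

[15] D. Mestel. Quantifying information flow in interactive systems. CSF, 2019. arXiv:1905.04332.

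[16] M. Moshkov. Conditional tests. *Problemy Kibernetiki* 40, 1983. In Russian.

[17] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[18] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.

[19] I. Simon. The nondeterministic complexity of a finite automaton. In *Mots*, Hermès, 1990.

[20] D. Volpano and G. Smith. Verifying secrets and relative secrecy. POPL, 2000.

[21] K. Zhou. Query learning of advice and nominal automata. arXiv:2409.10822, 2024.
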